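# Artifacts in Fuzzy Lagged Trajectory Data: The Longest Common Subsequence of Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fuzzy lagged co-cluster is evidence of coordination only if it is larger than the clusters that arise by chance. We find the growth rate of these artifacts when the rows are independent one-dimensional random walks and matched entries keep their time order. The core problem is the longest common subsequence of $k$ independent simple random walks of length $n$. For each fixed $k\ge2$, we prove that its length is $n^{\alpha_k+o(1)}$ in probability, where $1/2<\alpha_k<1$ and
$$\alpha_k=\frac12+\Theta\!\left(\frac{\log\log k}{\log k}\right)\qquad(k\to\infty).$$
We then treat matrices with polynomially many rows whose steps are centered and have an exponential moment. With a fixed positive error and fuzziness $1\le F\le n$, the largest artifact on $k$ rows has $F^{\alpha_k}n^{o(1)}$ columns if $k\ge3$, and $\sqrt{n/F}\,F^{\alpha_2}n^{o(1)}$ columns if $k=2$. We do not compute the individual exponents.

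## 1. Introduction

Objects that move together seldom do so in lockstep. A bird follows its leader with a delay, the delay fluctuates, and for part of the flight the bird may go its own way. Shaham, Sarne and Ben-Moshe [11] modeled such behavior by *fuzzy lagged co-clusters*. Some rows of a data matrix follow a common profile on some columns. Each row has its own offset and lag, and each entry may be displaced in time by up to $F$ columns.

For example, the rows $(0,1,2,1,0,1)$ and $(5,4,5,6,5,6)$ both contain the profile $(0,1,0,1)$, with offsets $0$ and $5$. It occurs at times $1,2,5,6$ in the first row and $3,4,5,6$ in the second. This is a lag of one with fuzziness one.

With so much freedom, unrelated rows also form clusters. These are called *artifacts*. The first experiment of [11] estimates their probability for a matrix of independent uniform entries. The data that motivate the model, however, are trajectories, whose successive entries are strongly dependent. The simplest null model for such data has independent *steps*.

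This changes the problem. Independent random words over a fixed alphabet have common subsequences of linear length [4]. Independent simple random walks share about $\sqrt n$ visits to the origin, and we know of no earlier bound that improves on the immediate exponents $1/2$ and $1$.

Our main contribution is to show that the true exponent exists and lies strictly between these values for every fixed number of rows. We also find the order of its convergence to $1/2$, which is very slow. The same exponents govern artifacts for all lags and all degrees of fuzziness, provided matched entries keep their time order.

Section 2 gives the model and the results. Section 3 establishes the exponent and its bounds. Section 4 treats offsets, lags and fuzziness. Section 5 reviews related work, and Section 6 concludes.

## 2. Model

**Definition 1.** An *ordered fuzzy lagged co-cluster* of an $m\times n$ matrix $A$, with error $w$ and integer fuzziness $F$, consists of rows $I$, columns $J$, integer lags $T_i$, integers $|f_{i,j}|\le F$, and reals $R_i,C_j$. The times $t_{i,j}=j+T_i+f_{i,j}$ must lie in $\{1,\dots,n\}$ and satisfy
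$$|A_{i,t_{i,j}}-R_i-C_j|\le w,\qquad t_{i,j}<t_{i,j'}\ \text{ whenever } j<j'.$$

The lag acts on the data index, as in the algorithm of [11]. The order condition is the requirement of non-intersecting columns in [11, Subsection 3.4.3]. Without it, one entry could serve as many columns.

**Definition 2.** A *trajectory matrix* has independent rows, each a random walk with i.i.d. steps from one fixed law. The law has mean zero, positive variance, and $\mathbb E e^{\lambda|\xi|}<\infty$ for some $\lambda>0$. We write $\mathrm{Art}_k$ for the largest $|J|$ among its ordered fuzzy lagged co-clusters with $|I|=k$.

### 2.1 Results

**Theorem 1.** *For every fixed $k\ge2$ there is $\alpha_k\in(1/2,1)$ such that the longest common subsequence of the position sequences of $k$ independent $n$-step simple random walks from $0$ has length $n^{\alpha_k+o(1)}$ in probability. There are absolute constants $c_1,c_2>0$ such that, for all $k\ge3$,*
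$$c_1\frac{\log\log k}{\log k}\le\alpha_k-\frac12\le c_2\frac{\log\log k}{\log k}.$$

**Theorem 2.** *Fix $k\ge2$ and $w>0$. Let $A$ be a trajectory matrix with $k\le m\le n^{O(1)}$, and let $1\le F\le n$. Then, in probability,*
$$\mathrm{Art}_k=\begin{cases}\sqrt{n/F}\;F^{\alpha_2}\,n^{o(1)},&k=2,\\ F^{\alpha_k}\,n^{o(1)},&k\ge3.\end{cases}$$

### 2.2 Basic Estimates

Let $S_1,\dots,S_k$ be independent simple random walks, extended to all integer times. An *alignment* of length $\ell$ consists of *matched times* $t_{i,1}<\dots<t_{i,\ell}$ such that the *profile*
$$C_j=S_i(t_{i,j})-S_i(t_{i,1})$$
does not depend on $i$. Let $L(n)$ be the greatest length of an alignment in $[0,n]$, and let $a(n)=\mathbb EL(n)$.

An alignment is *complete* if $|C_{j+1}-C_j|\le1$ for all $j$. A longest alignment is complete, since a skipped value could be inserted.

Put $\Lambda=\log^2n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We freely take union bounds over polynomially many such events. For instance, w.o.p. each walk oscillates by less than $\sqrt u\log n$ on every window of length $u\ge1$ in $[-n^2,n^2]$.

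The symbol $\lesssim$ hides a power of $\log n$ that may depend on $k$. Constants written $c$, and those in $O(\cdot)$, are absolute unless stated otherwise.

For an integer $H\ge1$, we divide a path from $0$ with steps in $\{0,\pm1\}$ into *$H$-cells*. The first cell has *site* $0$. A cell with site $x$ lasts until the path reaches $x\pm H$, at which time a cell with that site begins. For a simple random walk, the sites form a simple random walk on $H\mathbb Z$, called the *$H$-skeleton*. The cell durations $\zeta$ are i.i.d., with
$$\mathbb E\zeta=H^2,\qquad \mathbb Ee^{c\zeta/H^2}\le2,\qquad \mathbb P(\zeta\ge cH^2)\ge\tfrac12.\tag{1}$$

**Lemma 1.** *For positive integers $p$,*
$$a(pn)\le p^ka(n),\qquad \mathbb P(L(n)\ge4p\,a(n))\le e^{-p},\qquad \mathbb P(L(n)\ge a(n)/2)\ge c.$$

*Proof.* For the first bound, cut each row into $p$ windows and sum over all $k$-tuples of windows.

Reimer's inequality [10] states that, in a finite product space, two events are certified by disjoint sets of coordinates with probability at most the product of their probabilities. The first $u$ and last $v$ columns of an alignment of length $u+v$ are certified by disjoint sets of steps. Hence
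$$\mathbb P(L\ge u+v)\le\mathbb P(L\ge u)\,\mathbb P(L\ge v).$$
Markov's inequality at $\lceil e\,a(n)\rceil\le4a(n)$ gives the second bound. It follows that $\mathbb EL^2=O(a(n)^2)$, and the Paley–Zygmund inequality gives the third. ∎

In particular, w.o.p. every alignment in $[0,n]$ that is confined to one window of length $u$ per row has length $\lesssim a(u)$.

**Lemma 2.** *Suppose a random set $G\subseteq\{0,\dots,U\}$ contains any given $g_0<\dots<g_p$ with probability at most $\prod_{s=1}^pq(g_s-g_{s-1})$. If $\lambda\ge\max(1,\sum_{x=1}^Uq(x))$, then*
$$\mathbb P\big(|G|\ge e\lambda(p+1)\big)\le(U+1)e^{-p}.$$

*Proof.* We have $\mathbb E\binom{|G|}{p+1}\le(U+1)\lambda^p$. On the event in question, this binomial coefficient is at least $(e\lambda)^{p+1}$. ∎

## 3. The Exponent

A fixed profile of length $\ell$ typically needs time of order at least $\ell^2$ to appear in a walk. Any gain over $\sqrt n$ must therefore come from adapting the profile to the rows. We show that $\Theta(\log k)$ dyadic scales of adaptation gain a factor $(\log k)^{\Theta(1)}$. We then treat two rows and prove that the exponent exists.

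### 3.1 Constructing a Long Alignment

**Proposition 1.** *For every $k\ge2$, $\liminf\log a(n)/\log n>1/2$. For $k\ge3$ this lower limit is at least $1/2+c\log\log k/\log k$.*

Given integers $d_0,\dots,d_{K-1}\ge0$, the associated *staircase* climbs from $0$ to $Q=2K+1$. On reaching $2j$, it makes $d_j$ round trips to $2j+1$ before climbing on. It has $Q+2\sum_jd_j$ steps.

The next lemma finds many round trips at almost every level of a single walk. The exceptional levels are so rare that the rows can later be combined by a union bound.

**Lemma 3.** *Let $K$ be sufficiently large and $D=\lfloor\log K/(10\log\log K)\rfloor$. With probability at least $1-1/K$, a simple random walk from $0$, stopped on reaching $Q$, contains as a subsequence a staircase with $d_j=D$ for all but $K^{3/4}$ indices $j$.*

*Proof.* **Branching representation.** Call the excursions above $2j$ of the unstopped walk, in time order, the individuals of generation $j$. The children of an excursion are the excursions above $2j+2$ inside it. By the branching structure of simple random walk [7], the numbers of children $\xi_{j,i}$ are i.i.d. with mean one. By gambler's ruin, an individual has descendants $s$ generations later with probability $1/(2s+1)$.

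Put $\Psi_j(z)=\sum_{i\le z}\xi_{j,i}$, and define
$$Z_0=0,\qquad Z_{j+1}=\Psi_j(Z_j+d_j).$$
Use excursions $Z_j+1,\dots,Z_j+d_j$ for the round trips at $2j$. Excursions of generation $j+1$ with index above $Z_{j+1}$ have parents with index above $Z_j+d_j$, so they occur later. If $Z_K=0$, the staircase is therefore embedded by the first visit to $Q$.

We start with all $d_j=0$ and raise these numbers in $D$ rounds, keeping $Z_K=0$.

**One round.** A *stretch* is an interval $[u,v)$ of generations, together with an initial population $z_u$ and a constant rate $d$. Its path is $z_{j+1}=\Psi_j(z_j+d)$, and its length is $h=v-u$.

For $x\in[u,v)$, let $z_j+W^x_j$ be the path of rate $d+1$ started from $z_x$ at generation $x$. Call $x$ *blocked* if $W^x_j>0$ for all $x<j\le v$.

Scan the stretch from $x=u$ until reaching $v$:

- If $x$ is blocked, freeze its rate permanently and move to $x+1$.
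- Otherwise take the first $j>x$ with $W^x_j=0$, raise the rate on $[x,j)$ to $d+1$, and move to $j$.

The population at $v$ is unchanged. The maximal runs of raised generations are the stretches of the next round.

**Few generations are blocked.** Fix a stretch deterministically. Since $z_j$ depends only on earlier generations, the variables $\xi_{j,z_j+d+i}$, $i\ge1$, are again i.i.d. They drive each $W^x$ as a branching process with one immigrant per generation. Such a process, started from zero, is zero after $t$ generations with probability
$$p_t=\prod_{s=1}^t\frac{2s}{2s+1}\asymp(t+1)^{-1/2}.$$

Its zeros form a renewal process. Let $q_t$ be the probability that its first return takes longer than $t$. Decomposing by the last zero gives $\sum_{s\le t}p_sq_{t-s}=1$, and hence $q_t\le1/\sum_{s\le t}p_s=O((t+1)^{-1/2})$. For positive integers $g,b$, the probability of no zero in $(g,bg]$ is thus
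$$\sum_{s\le g}p_sq_{bg-s}=O(b^{-1/2}).\tag{2}$$

For $g\le h$, divide the stretch into consecutive intervals of length $g$, the last possibly shorter. Let $X_g$ count the intervals that contain a blocked generation.

If the interval starting at $x_0$ contains a blocked $x$, then $W^{x_0}\ge W^x$ by monotonicity. So $W^{x_0}$ has no zero after $x_0+g$, up to the start of any later interval. This last event involves only the generations between the two starts. For successive pairs in an increasing list of intervals, these events are independent. By (2) and Lemma 2,
$$X_g=O(\sqrt{h/g}\,\log K)\tag{3}$$
except with probability $K^{-11}$.

Take a union bound over $u,v,d,g\le K$ and $z_u\le K^4$. All populations in the construction are dominated by the path of constant rate $D$ from zero. That path exceeds $K^4$ with probability at most $D/K^2$. Hence, with probability at least $1-1/K$, (3) holds for every stretch that arises.

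**Iteration.** Each new stretch ends at $v$ or just before a blocked generation. So at most $1+X_g$ of them have length in $[g,2g)$. Summing over dyadic $g$, their lengths $h_i$ satisfy
$$\sum_i\sqrt{h_i}=O(\sqrt h\log^2K).$$
At most $X_1=O(\sqrt h\log K)$ generations of the stretch are frozen. After $D$ rounds, the total number frozen is at most
$$D\,\big(O(\log^2K)\big)^D\sqrt K\le K^{3/4}.\qquad∎$$

*Proof of Proposition 1.* Let $K=\max(K_0,(4k)^4)$, with $K_0$ large enough that Lemma 3 applies and $D\ge8$.

For $r=r^*,\dots,0$, we build a nearest-neighbor path on $Q^r\mathbb Z$. Its steps are assigned, in order, to steps of each row's $Q^r$-skeleton along the same directed edges. We begin with one upward step, on the event of probability $2^{-k}$ that all $Q^{r^*}$-skeletons start upward.

Given the $Q^r$-skeletons, the finer skeletons inside their steps are independent. After scaling and reflection, each is a simple random walk conditioned to reach $Q$ before $-Q$. This conditioning at most doubles the failure probability in Lemma 3. For each step of our path, the lemma therefore succeeds in all $k$ rows with probability at least $1/2$.

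On success, at least $3K/4$ indices have $d_j=D$ in every row. Set the other $d_j$ to zero. This gives a common staircase with between $DQ/2$ and $(D+1)Q$ steps, which replaces the step. On failure, use the monotone staircase. Each new step can be assigned to a skeleton step between the two times at which its endpoints are embedded.

At $r=0$ we have an alignment of expected length at least $2^{-k}(DQ/4)^{r^*}$, and of length at most $((D+1)Q)^{r^*}$. By (1), it ends by time $(r^*Q^{r^*})^2$ except with probability $2k\,e^{-c(r^*)^2}$. Since $a$ is nondecreasing,
$$\liminf_{n\to\infty}\frac{\log a(n)}{\log n}\ge\frac12+\frac{\log(D/4)}{2\log Q}.\qquad∎$$

### 3.2 Blocks and Active Cells

For the upper bounds, we describe each scale of an alignment economically enough to permit a union bound.

Take a complete alignment in $[0,n]$, and put $X_i(t)=S_i(t)-S_i(t_{i,1})$ for $t\ge t_{i,1}$. *Level $r$* refers to $H=2^r$. The $H$-cells of the profile are called *blocks*. Let there be $N=N_r$ of them, with sites $x_b$ and first columns $j_b$. Set $j_{N+1}=\ell$.

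In row $i$, let $u_b$ be the index of the $H$-cell containing $t_{i,j_b}$. This cell has site $x_b$. Let $u_{N+1}$ be one more than the index of the cell containing $t_{i,\ell}$.

A cell is *active for block $b$* if its index lies in $[u_b,u_{b+1})$ and its site lies in $\{x_b,x_b\pm H\}$. Let $y_{i,b}\ge1$ count these cells, and put $M_{r,i}=\sum_by_{i,b}$.

**Observation 1.** *(a) A cell is active if its site is within $H$ of $x_b$, its index is at least $u_b$, and it starts by time $t_{i,j_{b+1}}$. (b) Every matched time, and every active cell of level $r-1$, lies in an active cell of level $r$.*

*Proof.* The cell in (a) is either active for $b$ or is cell $u_{b+1}$, which is active for $b+1$. A value matched in block $b$ is within $H$ of $x_b$. So is the site of a level-$(r-1)$ cell active for a sub-block of $b$. The enclosing $H$-cell then has its site at distance less than $2H$, hence at most $H$, from $x_b$. Now apply (a). ∎

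In particular $\ell\le M_{0,i}$. At the other extreme, w.o.p. $M_{r,i}=1$ whenever $2^r\ge\sqrt n\log n$.

For a simple random walk from $0$, let $P^y$ be its path up to the start of its $(y+1)$-st cell with site in $\{0,\pm H\}$. The *description* of an alignment at level $r$ consists of the starting times $t_{i,1}$, the sites $x_b$, and the counts $y_{i,b}$.

Any fixed description cuts row $i$, at stopping times, into independent recentered pieces $P_{i,b}$ distributed as $P^{y_{i,b}}$. For an alignment with that description, $P_{i,b}$ begins at the start of cell $u_b$ and contains the cells active for $b$.

**Lemma 4.** *Fix a level and one or two rows, and write $y$ and $P^y$ for the corresponding tuples. Let $\phi_{b,y}\ge0$ be functions of paths, possibly depending on the site sequence, with $\sum_y\mathbb E\phi_{b,y}(P^y)\le B$. W.o.p. every complete alignment satisfies*
$$\prod_b\phi_{b,y_b}(P_b)\le(4B)^{N_r}e^{\Lambda}.$$

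*Proof.* There are at most $(n+1)^2$ choices of starting times and $2^N$ site sequences of length $N$. The sum of $(4B)^{-N}\prod_b\phi_{b,y_b}(P_b)$ over all descriptions thus has expectation at most $(n+1)^2$. Apply Markov's inequality. ∎

Halving the scale roughly doubles the number of visits to a fixed site. The next lemma shows that faster growth requires the profile to move.

**Lemma 5.** *For $0<\varepsilon\le1/4$ and $r\ge1$, w.o.p. every complete alignment satisfies*
$$M_{r-1,i}\le2(1+4\varepsilon)M_{r,i}+O(\varepsilon^{-2})(N_{r-1}+\Lambda).$$

*Proof.* Consider a block of level $r-1$, in units of $2^{r-1}$ and with its site at $0$. Its parent block has site $z\in\{0,\pm1\}$, determined by the site sequence.

Call a visit of the row's skeleton to $\{z,z\pm2\}$ *new* if the previous visit to $z+2\mathbb Z$ within the piece was at a different point. Let $V$ count new visits up to the $y$-th visit to $\{0,\pm1\}$. Each starts a level-$r$ cell, which is active by Observation 1(a). Summing over blocks gives $\sum V\le M_{r,i}$.

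Watch the skeleton on $\{z-2,\dots,z+2\}$. Record its position, its last point of $z+2\mathbb Z$, and whether the visit is new. This is a finite Markov chain with one recurrent class. Each position has stationary frequency $1/5$. Half of the visits to $\{z,z\pm2\}$ are new, since successive visits to $z+2\mathbb Z$ coincide with probability $1/2$. Thus
$$(1-\varepsilon)\mathbf 1\{\text{position}\in\{0,\pm1\}\}-2\cdot\mathbf 1\{\text{new}\}$$
has stationary mean $-3\varepsilon/5$.

By the Poisson equation for this chain, its sum over $t$ visits equals $-3\varepsilon t/5$, plus a martingale with $O(1)$ increments, plus $O(1)$. For $\lambda=c\varepsilon$, Hoeffding's lemma and optional stopping give
$$\mathbb E\exp\big(\lambda((1-\varepsilon)y-2V)\big)=O(1).$$
Apply Lemma 4 with $\phi=\exp(\lambda((1-2\varepsilon)y-2V))$ and $B=O(\varepsilon^{-2})$. Taking logarithms,
$$(1-2\varepsilon)M_{r-1,i}\le2M_{r,i}+\lambda^{-1}\big(N_{r-1}\log(4B)+\Lambda\big).\qquad∎$$

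### 3.3 Many Rows

**Proposition 2.** *For $k\ge320$, w.o.p. $L(n)\le n^{1/2+O(\log\log k/\log k)}$.*

Write $\bar M_r=k^{-1}\sum_iM_{r,i}$. Over about $\log_2k$ scales there are too few profiles to suit all the rows.

**Lemma 6.** *If $1\le s\le r$ and $2^s\le k/20$, then w.o.p. every complete alignment satisfies $N_{r-s}=O(2^s)(\bar M_r+\Lambda)$.*

*Proof.* Fix the sites $v_1,\dots,v_N$ at level $r-s$ and a description at level $r$. The former determine the sites in the latter. Put $H=2^r$ and $M=\sum_iM_{r,i}$.

In each row, visit $v_1,v_2,\dots$ greedily. When $v_q$ opens a level-$r$ block $b$, wait further, if necessary, until cell $u_b$ starts. The walk is then still at $v_q$. These are stopping times. By induction, for an alignment with these data, they are no later than the first matched times of the corresponding fine blocks.

Call the passage from $v_q$ to $v_{q+1}$ an *escape* if the walk first moves $4H$ in the wrong direction. Escapes are independent and have probability
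$$p=\frac1{1+4\cdot2^s}\ge\frac{2^{-s}}5\ge\frac4k.$$
An escape in block $b$ goes beyond $x_b\pm3H$. On its return it starts a cell with site $x_b\pm H$, which is active by Observation 1(a). So an alignment with these data allows at most $M$ escapes in $k(N-1)$ trials. This has probability at most $\exp(M-kp(N-1)/2)$.

For given $N$ and $M$, there are at most $(n+1)^k2^{N-1}2^M$ choices of data. Their total probability is at most
$$(n+1)^k\exp\big(2M-kp(N-1)/4\big).$$
Hence w.o.p. $kp(N-1)/4\le2M+\Lambda$, which proves the lemma. ∎

*Proof of Proposition 2.* Let $s=\lfloor\log_2(k/20)\rfloor$ and $\mu_r=2^r(\bar M_r+\Lambda)$. Lemma 6 gives
$$2^{r-q}(N_{r-q}+\Lambda)=O(\mu_r)\qquad(1\le q\le s).$$
Average Lemma 5 over the rows and apply it $s$ times with $\varepsilon=1/s$. This yields $\mu_{r-s}\le O(s^3)\mu_r$.

Let $r^*$ be the least multiple of $s$ with $2^{r^*}\ge\sqrt n\log n$. Then $\mu_{r^*}\lesssim\sqrt n$, and
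$$L(n)\le\mu_0\le\big(O(s^3)\big)^{r^*/s}\mu_{r^*}\le n^{1/2+O(\log s/s)}.\qquad∎$$

### 3.4 Two Rows

**Proposition 3.** *For $k=2$, w.o.p. $L(n)\le n^{1-c}$.*

*Proof.* Let $\tau_r$ be the total duration of the active level-$r$ cells in both rows, and let $M_r=M_{r,1}+M_{r,2}$. We show that a fixed fraction of this duration is lost over a bounded number of scales.

Apply Lemma 4 to each row with $\phi=4^{-y}\exp(c\cdot\text{active duration}/H^2)$. By (1) we may take $B=1$. Since $N_r\le M_{r,i}$, w.o.p.
$$\tau_r=O(4^r)(M_r+\Lambda).\tag{4}$$

We will choose small constants $\theta\le1/8$ and $\delta$, and then a large constant $s$ with $2^s\ge4/\theta$. Let $r\ge s$, $H=2^r$ and $h=2^{r-s}$.

Let $\Gamma_i(t)$ be the profile value most recently matched in row $i$. Call $t$ *stray* if $|X_i(t)-\Gamma_i(t)|>\theta H$.

In a cell active for a block of level $r-s$, the value $\Gamma_i(t)$ belongs to that block or the preceding one. Both $X_i(t)$ and $\Gamma_i(t)$ are therefore within $2h$ of the block's site, so $t$ is not stray. By Observation 1(b),
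$$\tau_{r-s}\le\tau_r-\#\{\text{stray times in active level-}r\text{ cells}\}.\tag{5}$$

Write $|y|=y_1+y_2$. Call a level-$r$ block *tight* if its active cells contain fewer than $\delta H^2|y|$ stray times. We find unlikely events $\mathcal B_y$, depending only on the two pieces, that tightness forces.

**Long blocks.** In cells strictly between $u_b$ and $u_{b+1}$ we have $|\Gamma_i-x_b|<H$. Every time in a cell active for $b$ with $|X_i-x_b|\ge3H/2$ is therefore stray.

At least $\lfloor y_i/2\rfloor$ of the active cells in row $i$ have site $x_b\pm H$. For large $H$, successive cells of this kind independently have probability at least $c$ of containing $cH^2$ such times.

Let $\mathcal B_y$ be the event that there are fewer than $\eta H^2|y|$ such times. For a small absolute $\eta>0$, Chernoff's bound gives $\mathbb P(\mathcal B_y)\le e^{-\eta|y|}$ for all $|y|>Y$. Take $\delta\le\eta$, and take the constant $Y$ so large that
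$$\sum_{|y|>Y}e^{-\eta|y|/2}\le\tfrac1{12}.$$

**Short blocks.** Suppose $|y|\le Y$, and put $\Delta=\lceil\delta YH^2\rceil$. Call a piece *regular* if it oscillates by at most $\theta H$ on every interval of length at most $\Delta$. Consider a tight block $b$, other than the last, whose pieces are both regular. It has fewer than $\Delta$ stray times in active cells.

Every cell of these pieces is active. Otherwise an active cell would end at $x_b\pm2H$, and its last $\Delta$ times would be stray.

Moreover, $|X_i(t)-\Gamma_i(t)|\le2\theta H$ from $t_{i,j_b}$ to the end of the piece. Indeed, either the last matched time is within $\Delta$ of $t$, or $\Gamma_i$ is constant on $[t-\Delta,t]$ and this interval contains a time that is not stray. In both cases regularity gives the bound.

Let $j^*$ be the first column after $j_b$ with $|C_{j^*}-x_b|=H/2$. Each piece ends at distance $H$ from $x_b$, so by the preceding bound it contains $t_{i,j^*}$. Interpolate the two arcs over $[t_{i,j_b},t_{i,j^*}]$ linearly, and traverse them so that matched times are passed together. For large $H$ they stay within $5\theta H$ of each other. That is, their Fréchet distance is at most $5\theta H$.

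For $|y|\le Y$, let $\mathcal B_y$ be the event that one of the following holds:

- a piece is irregular;
- the pieces contain arcs at Fréchet distance at most $5\theta H$, each with end values $H/2$ apart.

We claim that these events can be made arbitrarily unlikely for all large $H$.

The durations of the pieces divided by $H^2$ are tight in distribution, so we may restrict to a rescaled interval $[0,U]$. The pairs of continuous functions on $[0,U]$ with the stated arcs, rescaled to $H=1$, form a closed set $\mathcal A_\theta$. By compactness of the possible endpoints, $\mathcal A_\theta$ decreases to $\mathcal A_0$ as $\theta\downarrow0$.

Two independent Brownian motions lie in $\mathcal A_0$ with probability zero. A Brownian arc is monotone on no interval, so it has a sub-arc whose maximum exceeds both end values. An arc at Fréchet distance zero from it has a sub-arc with the same end values and maximum. The two motions would then have equal maxima over some two rational intervals. These maxima are independent and have no atoms.

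So we first choose $\theta$ to make $\mathcal A_\theta$ unlikely, and then $\delta$ to make irregularity unlikely. Donsker's theorem transfers both bounds to all $H\ge2^s$ once $s$ is large. This proves the claim, and we arrange that
$$\sum_{|y|\le Y}\mathbb P(\mathcal B_y)\,e^{\eta|y|/2}\le\tfrac1{12}.$$

**Contraction.** Apply Lemma 4 with $\phi=e^{\eta|y|/2}$ on $\mathcal B_y$ and $\phi=5^{-|y|}$ otherwise. We may take $B=1/4$. If $M'$ is the sum of $|y_b|$ over blocks outside $\mathcal B_{y_b}$, then w.o.p.
$$\tfrac\eta2(M_r-M')-M'\log5\le\Lambda.$$
Thus $M'\ge cM_r-O(\Lambda)$. None of these blocks is tight, except possibly a short last block. By (4) and (5), there is a constant $0<\kappa\le1/2$ with
$$\tau_{r-s}\le(1-\kappa)\tau_r+O(4^r\Lambda).$$

Iterate from the least multiple $r^*$ of $s$ with $2^{r^*}\ge\sqrt n\log n$. Using (4) at level $r^*$,
$$L(n)\le\tau_0=O\big((1-\kappa)^{r^*/s}4^{r^*}\Lambda\big)\le n^{1-c}.\qquad∎$$

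### 3.5 Existence of the Exponent

**Proposition 4.** *For each $k\ge2$ there is $\alpha_k$ with $a(n)=n^{\alpha_k+o(1)}$. For every $\varepsilon>0$, w.o.p. $n^{\alpha_k-\varepsilon}\le L(n)\le n^{\alpha_k+\varepsilon}$.*

*Proof.* Put $b(p)=2^{-p}a(4^p)$ and $b^*(p)=\max_{0\le q\le p}b(q)\ge1$. Let $n=4^{p+r}$, take a longest alignment, and let $r^*$ be least with $2^{r^*}\ge\sqrt n\log n$.

By (1), w.o.p. each row starts $O(n4^{-q}+\Lambda)$ cells of level $q$ by time $n$, whatever its starting time. For fixed starting times the skeletons are independent simple random walks, and the block sites form a common subsequence of them. Lemma 1 gives $N_q\lesssim a(\lceil n4^{-q}\rceil)$. Hence
$$2^qN_q\lesssim\sqrt n\,b^*(p)\qquad(r\le q\le r^*).$$
Iterating Lemma 5 with $\varepsilon=1/(r^*+4)$ now yields $2^rM_{r,i}\lesssim\sqrt n\,b^*(p)$.

Cut the alignment whenever a matched time in some row enters a new level-$r$ cell. This gives at most $\sum_iM_{r,i}$ parts. W.o.p. these cells last at most $4^r\Lambda$, so each part has length $\lesssim a(4^r)$. Thus w.o.p. $L(n)\lesssim\sqrt n\,b^*(p)b(r)$.

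Take expectations and use the monotonicity of $b^*$. For a constant $B_k$,
$$\log b^*(p+r)\le\log b^*(p)+\log b^*(r)+B_k\log(p+r+2).$$
The de Bruijn–Erdős lemma [5] states that $f(p)/p$ converges if $f\ge0$ and $f(p+r)\le f(p)+f(r)+\varphi(p+r)$, with $\varphi$ nondecreasing and $\sum\varphi(p)/p^2<\infty$. So $p^{-1}\log_2b^*(p)$ has a limit $\beta$. Proposition 1 gives $\beta>0$.

Choose $q=q(p)\le p$ with $b(q)=b^*(p)$. Then $b^*(q)=b^*(p)$, and $\beta>0$ forces $q/p\to1$. Since $b(p)\ge2^{q-p}b(q)$, also $p^{-1}\log_2b(p)\to\beta$. This proves the first assertion with $\alpha_k=(1+\beta)/2$.

The upper bound on $L(n)$ follows from Lemma 1. For the lower bound, apply the last inequality of Lemma 1 to $\lceil\Lambda\rceil$ disjoint time windows. ∎

Since $\alpha_k\le\alpha_2$, Propositions 1–3 give all the bounds on $\alpha_k$ stated in Theorem 1.

## 4. Offsets, Lags and Fuzziness

An alignment may choose its offsets after seeing the walks. We first show that this freedom does not change the exponent. Write $\alpha=\alpha_k$.

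**Lemma 7.** *For $0<\varepsilon<1$ and all large $n$, there is $v\in\mathbb Z^k$ such that, with probability at least $n^{-\varepsilon}$, the walks $v_i+S_i$ have a common subsequence of length at least $n^{\alpha-\varepsilon}$ in $[0,n]$.*

*Proof.* Let $\pi$ be the maximum of this probability over $v$. Put $\eta=\varepsilon/(3k)$, $u=\lceil n^{1-\eta}\rceil$ and $p=\lceil1/\eta\rceil$.

W.o.p. an alignment that spans time at most $2u$ in some row has a profile of range $O(\sqrt u\log n)$. Apply Lemma 2, with $q(x)=O(\log n/\sqrt x)$, to the indices $g$ for which $S_i(gu)$ lies in a fixed interval of length $O(\sqrt u\log n)$. It follows that such an alignment meets $\lesssim\sqrt{n/u}$ windows $[gu,(g+1)u)$ in every row. Its length is therefore
$$\lesssim\sqrt{n/u}\;a(u)=n^{\alpha-\eta(\alpha-1/2)+o(1)}.$$

Cut a longest alignment into $2p$ nearly equal consecutive parts. Since $\alpha>1/2$, w.o.p. each part spans more than $2u$ in every row. The $p$ odd-numbered parts are then separated in every row by multiples of $u$. They share one offset vector $v\in[-n,n]^k$.

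Fix $v$ and the separating times. By the Markov property, all $p$ tuples of intervals contain a common subsequence of length at least $n^{\alpha-\varepsilon}$ with probability at most $\pi^p$. Hence
$$\tfrac12\le(2n+1)^k\,n^{\eta kp}\,\pi^p,$$
which gives $\pi\ge n^{-3k\eta}$ for large $n$. ∎

*Proof of Theorem 1.* Only the lower bound with zero offsets remains. For small $\varepsilon$, apply Lemma 7 at $n'=\lfloor n^{1-6\varepsilon}\rfloor$ and normalize $v_1=0$. Then $|v_i|\le2\sqrt{n'}\log n$, since otherwise the ranges would be disjoint w.o.p.

Perform $\lceil n^{2\varepsilon}\rceil$ trials. In each, walk $i$ waits for its next visit to $v_i$ and then runs for $n'$ steps. The outcomes are independent, so with probability tending to one some trial gives a common subsequence of length at least $(n')^{\alpha-\varepsilon}$.

A trial takes longer than $t$ in a given row with probability $O(\sqrt{n'/t}\log n)$. Its duration, truncated at $n$, therefore has mean $O(n^{1-3\varepsilon}\log n)$. All trials finish by time $n$ with probability tending to one. Let $\varepsilon\downarrow0$. ∎

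*Proof of Theorem 2.* **Reduction to simple walks.** Let $\sigma^2$ be the step variance. The Komlós–Major–Tusnády theorem [8] couples a walk as in Definition 2 with $\sigma$ times a Brownian motion. Their distance up to time $n$ exceeds $b\log n+x$ with probability at most $be^{-x/b}$, where $b$ depends on the step law. Apply it also to simple random walk, and absorb starting values into the offsets. We may then assume that w.o.p.
$$|A_{i,t}-\sigma S_i(t)|\le\Lambda\quad\text{for all }i,t.$$

Number the rows of a cluster $1,\dots,k$. For a cluster of $A$, each integer difference $S_i(t_{i,j})-S_1(t_{1,j})$ takes $\lesssim1$ values. Retaining a polylogarithmic fraction of the columns makes all these differences constant. This gives a cluster of $S$ with error zero.

Conversely, for such a cluster of $S$, each difference $A_{i,t_{i,j}}-A_{1,t_{1,j}}$ stays in an interval of length $4\Lambda$. Divide these intervals into parts of length $w$ and keep the most common combination. This gives a cluster of $A$, again with polylogarithmic loss. It therefore suffices to treat simple walks with error zero.

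**Upper bound.** Fix the rows, the lags $|T_i|\le2n$, and the differences $\rho_i=S_i(t_{i,j})-S_1(t_{1,j})$. There are polynomially many choices.

Group the columns by $g=\lfloor j/F\rfloor$. A group lies in windows of length $3F$, so w.o.p. it has $\lesssim a(F)$ columns. A nonempty group also satisfies
$$|S_i(gF+T_i)-S_1(gF+T_1)-\rho_i|\le4\sqrt F\log n\qquad(2\le i\le k).$$
Conditioning on $S_1$ shows that Lemma 2 applies to the set of such $g$, with $q(x)=O(\log n/\sqrt x)^{k-1}$. W.o.p. there are $\lesssim\sqrt{n/F}$ nonempty groups if $k=2$, and $\lesssim1$ if $k\ge3$. Finally, $a(F)=F^\alpha n^{o(1)}$ uniformly for $F\le n$.

**Lower bound.** Fix a small $\varepsilon>0$. An alignment in $[1,F]$ is a cluster with zero lags and $J=\{t_{1,j}\}$. Use Proposition 4 if $F\ge n^\varepsilon$, and a single column otherwise. This gives at least $F^\alpha n^{-\varepsilon}$ columns. It suffices for $k\ge3$, and for $k=2$ when $F>n^{1-4\varepsilon}$.

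Let $k=2$. If $F<n^\varepsilon$, use the zeros of $S_1-S_2$, of which there are $n^{1/2+o(1)}$ in probability.

In the remaining range, take $v$ from Lemma 7 at length $F$. Start a trial at a time when $S_1=S_2$, run it for $F$ steps, and wait for the next such time. Independently, each trial has probability at least $F^{-\varepsilon}$ of containing an alignment of length at least $F^{\alpha-\varepsilon}$ with
$$S_2(t_{2,j})-S_1(t_{1,j})=v_1-v_2.$$
The successful trials concatenate into one cluster of fuzziness $F$.

A cycle lasts longer than $t$ with probability $O(\sqrt{F/t})$, so its duration truncated at $n$ has mean $O(\sqrt{Fn})$. With probability tending to one, $\lfloor\sqrt{n/F}/\log n\rfloor$ trials finish by time $n$, and at least a fraction $F^{-\varepsilon}/2$ of them succeed. Let $\varepsilon\downarrow0$. ∎

## 5. Related Work

The cluster model, the order condition and the artifact question come from Shaham, Sarne and Ben-Moshe [11]. Their artifact estimate concerns independent entries, so Theorem 2 complements it. Vlachos, Kollios and Gunopulos [12] use common subsequences with error, time windows and translations to measure the similarity of trajectories. The warning that unrelated time series can look strongly related goes back to Yule [13].

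For independent letters, Chvátal and Sankoff [4] proved linear growth of the expected longest common subsequence. Li, Ren and Wen [9] showed that the constant for $k$ binary words is $1/2+\Theta(k^{-1/2})$. For walks, the number of rows affects the exponent itself, and its effect decays far more slowly.

The closest work is that of Angel, Balka and Peres [1]. They prove that the longest weakly increasing subsequence of a centered walk with finite positive variance has length $n^{1/2+o(1)}$. For simple random walk they construct one of expected length $\Omega(\sqrt n\log n)$. Their accumulation of visits across scales is a precedent for Lemma 3, where the extra visits must also be spread over all but a polynomially small fraction of the levels. Their comparison of local times with variation is a precedent for Lemma 5, and they use a tail bound like that in Lemma 1.

Budzinski and Sénizergues [2] obtain a power saving for agreement subtrees of random trees by showing a loss at many scales. Proposition 3 follows this general plan. Skeletons and the branching representation of excursions are classical [6, 7]. The rejoining of two staircases in Lemma 3 is a discrete relative of the meeting of skew Brownian motions driven by the same noise, studied by Burdzy and Chen [3].

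## 6. Discussion, Conclusions and Future Work

For ordered clusters in the random walk null model, the results have three consequences.

1. A cluster covering a fixed fraction of the columns is asymptotically not an artifact, even with two rows and unrestricted fuzziness.
2. With three or more rows, the size of artifacts is governed by the fuzziness. The length of the record and the choice of lags contribute only $n^{o(1)}$.
3. Requiring more rows helps slowly. For no fixed $k$ does the exponent fall to $1/2$.

These statements are asymptotic with $k$ fixed. We have not made the $n^{o(1)}$ factors explicit, so they do not yet give a calibrated test for a particular dataset. The value of $\alpha_2$ is open, as is the existence of a limit of $(\alpha_k-\frac12)\log k/\log\log k$. For planar trajectories, the upper bounds apply to each coordinate that satisfies Definition 2, but the true exponents remain to be found.

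## Appendix: Notation

| Notation | Meaning |
|---|---|
| $m,n$ | dimensions of the matrix |
| $k$ | number of rows in a cluster |
| $F,w$ | fuzziness and error |
| $L(n),a(n)$ | greatest alignment length and its mean |
| $\Lambda$ | $\log^2n$ |
| $N_r$ | number of profile blocks at scale $2^r$ |
| $y_{i,b}$ | number of cells of row $i$ active for block $b$ |
| $M_{r,i}$ | number of active cells of row $i$ at scale $2^r$ |
| $\tau_r$ | total duration of the active cells of two rows |
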